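# Static Output Feedback Can Stabilize Superpolynomially Many Integrators

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Static stabilizing gains are often sought by minimizing a shifted $H_\infty$ norm of the closed loop. We ask how large the relative degree of a square plant can be if the infimum of this program is to be zero. For a given vector relative degree $(r_1,\dots,r_m)$, the infimum at shift zero vanishes for all minimum-phase plants exactly when $m$ decoupled integrator chains of these lengths can be stabilized by a constant $m\times m$ gain. Arbitrary pole placement by such a gain is limited to $m^2$ states.

We prove that stabilization obeys no polynomial limit. For large $m$, suitably chosen chains of total length at least $\exp(c(\log m)^{5/4})$ can be stabilized, with any prescribed decay rate. We also show that the elementary upper bound $2^m-1$ is attained for $m\le 3$, but not for large $m$. The exact growth rate remains open.

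***Index Terms*—** Static output feedback, shifted $H_\infty$ norm, spectral abscissa, high gain, relative degree, integrator chains, parametric shortest paths.

## I. INTRODUCTION

This paper concerns the optimal value of a stabilization program. Apkarian and Noll [1] compute static output feedback gains by minimizing a shifted $H_\infty$ norm of $C(sI-A-BKC)^{-1}B$, as an alternative to minimizing the spectral abscissa [2]. For one test plant they report that the criterion falls to zero, which certifies global optimality [1, Sect. VII-A]. The closed-loop transfer matrix of a nonzero plant never vanishes, so zero can only be an infimum, approached at high gain. Since the criterion is the reciprocal of a stability radius [3], a zero infimum means that the stabilizing gains contain arbitrarily large balls.

That test plant is not square. We raise the question for square plants with $m$ loops: *how large can the total relative degree be if minimum phase alone is to guarantee a zero infimum?* We denote the answer by $N(m)$. It turns out to be the largest number of integrators, arranged in $m$ chains, that a constant $m\times m$ gain can stabilize.

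Two counts suggest themselves. The characteristic polynomial of such a loop is invariant under diagonal similarity of the gain, which leaves $m^2-m+1$ effective parameters. It also has at most $2^m$ nonzero coefficients, which limits its degree to $2^m-1$. For $m\le3$ the two counts agree and are correct. We show that both are wrong for large $m$:
$$\exp\big(c(\log m)^{5/4}\big)\ \le\ N(m)\ <\ 2^m-1, \tag{1}$$
where $c>0$ is an absolute constant. The lower bound is our main result. It yields $m\times m$ plants of superpolynomial order whose poles can all be moved arbitrarily far to the left by static output feedback.

High-gain static stabilization is classical for relative degree one [4, Sect. 2.1.4], while higher relative degree is usually treated by dynamic compensation [5]. For generic $m\times m$ plants of order $n$, the condition $m^2>n$ suffices for pole placement [6], and $m^2\ge n$ is necessary even for stabilization [7]. The lower bound in (1) shows that prescribing the relative degree can change this picture by more than any polynomial.

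Our starting point is the theorem of Carstensen [8] that a parametric shortest path can change superpolynomially often; see also [9], [10]. Lemma 1 adapts the threefold recursion of Mulmuley and Shah [9]. The construction of real-rooted polynomials from sparse pieces is studied in [11]. The recent paper [12, Cor. 5.2] obtains such polynomials as sums of products of sparse polynomials, with degree superpolynomial in the size of the expression.

These results do not produce a stable loop. If every monomial is implemented by its own chain, the order of the loop is the sum of *all* exponents. This greatly exceeds the degree of the polynomial, and the surplus poles must be stabilized too. We overcome this by concentrating most of the degree in one chain with a few taps. The auxiliary chains then fall into groups of smaller total length, which we stabilize recursively.

Section II reduces the question to integrator chains. Section III constructs the polynomials, and section IV realizes them by static feedback. Section V proves the upper bound in (1).

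## NOTATION

For a vector $r$ of nonnegative integers, put $|r|=\sum_i r_i$ and $D_r(s)=\operatorname{diag}(s^{r_i})$. A polynomial is Hurwitz if all its roots have negative real part. We write $\alpha$ for the spectral abscissa and $\|M\|_a=\sup_{\operatorname{Re}s\ge a}\overline\sigma(M(s))$ for the shifted $H_\infty$ norm. Plants and gains are real.

## II. THE STABILIZATION PROGRAM

Let $G(s)=C(sI-A)^{-1}B$ be an $m\times m$ plant. We consider the value
$$v_a=\inf\big\{\|C(sI-A-BKC)^{-1}B\|_a:\ \alpha(A+BKC)<a\big\} \tag{2}$$
of program [1, (5)], with $\inf\emptyset=+\infty$.

The plant has *relative degree* $r=(r_1,\dots,r_m)$, $r_i\geq1$, if $D_r(s)G(s)$ tends to an invertible matrix $H$ as $s\to\infty$. Its *zeros* are the roots of
$$z(s)=\det\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}=\det(sI-A)\det G(s).$$
It is minimum-phase if $z$ is Hurwitz. The simplest plant of relative degree $r$ is $D_r(s)^{-1}$, which consists of $m$ integrator chains and has no zeros.

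We call $r$ *admissible* if $\det(D_r(s)-K)$ is Hurwitz for some $K\in\mathbb R^{m\times m}$. Let $N(m)$ be the maximum of $|r|$ over admissible vectors with $m$ entries.

*Proposition 1:* The following are equivalent.

1. The vector $r$ is admissible.
2. Every plant of relative degree $r$ has $v_a=0$ for every real $a$ exceeding the real parts of its zeros.
3. Every minimum-phase plant of relative degree $r$ has $v_0=0$.
4. Every plant of relative degree $r$ without zeros has $\inf_K\alpha(A+BKC)=-\infty$.

*Proof:* Statement 2 implies statements 3 and 4. Each of these, applied to $D_r^{-1}$, implies statement 1.

Now let $\det(D_r(s)-K_0)$ be Hurwitz, and let $G$ and $a$ be as in statement 2. The matrix $G^{-1}$ is a block of the inverse of the matrix defining $z$. Hence $Z=HG^{-1}-D_r$ has no poles in $\operatorname{Re}s\ge a$. Since $ZD_r^{-1}=O(1/s)$, column $j$ of $Z$ is bounded there by $\kappa(1+|s|)^{r_j-1}$ for some $\kappa$.

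Put
$$\Phi(\zeta)=(D_r(\zeta)-K_0)^{-1},\qquad W(\zeta)=D_r(1+|\zeta|).$$
For some $\delta>0$, both $\Phi$ and $D_r\Phi=I+K_0\Phi$ are bounded on $\operatorname{Re}\zeta\ge-\delta$. So is $W\Phi$. With $K_\tau=H^{-1}K_0D_r(\tau)$ and $\zeta=s/\tau$, we have
$$H\big(G(s)^{-1}-K_\tau\big)D_r(\tau)^{-1}=\big(I+Z(s)D_r(\tau)^{-1}\Phi(\zeta)\big)\Phi(\zeta)^{-1}.$$
For $\tau\ge1$, column $j$ of $Z(s)D_r(\tau)^{-1}W(\zeta)^{-1}$ has norm at most
$$\kappa\,\frac{(1+|s|)^{r_j-1}}{(\tau+|s|)^{r_j}}\le\frac\kappa\tau .$$
Thus, for large $\tau$, the matrix $G^{-1}-K_\tau$ is invertible throughout $\operatorname{Re}s\ge a$, and its inverse is $O(1/\tau)$ uniformly there. This inverse is the transfer matrix in (2). Finally,
$$\det(sI-A-BK_\tau C)=z(s)\det(G(s)^{-1}-K_\tau),$$
so $\alpha(A+BK_\tau C)<a$. ∎

The exponents occurring in $\det(D_r(s)-K)$ are subset sums of $r$. A real Hurwitz polynomial has no vanishing coefficient. Therefore
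$$r\text{ admissible}\ \Longrightarrow\ \text{every integer in }[0,|r|]\text{ is a subset sum of }r, \tag{3}$$
and $N(m)\le2^m-1$. Permutations and concatenations of admissible vectors are admissible.

**Example 1. Up to three loops.** The vectors $(1)$ and $(1,2)$ allow arbitrary pole placement. With $\kappa=4288+64\sqrt{30}$, direct expansion gives
$$\det\begin{bmatrix}s+7&1&224/\kappa\\112&s^2+21&1\\ \kappa&728&s^4+35\end{bmatrix}=(s+1)^7 .$$
Hence $N(1)=1$, $N(2)=3$ and $N(3)=7$. □

**Example 2. Dynamic controllers.** A controller of order $k$ is a static gain for the plant augmented by $k$ single integrators [1, (14)]. For the plant $1/s^\rho$, this gives the vector $(\rho,1,\dots,1)$. By (3), at least $\rho-1$ additional loops are needed. We shall see that $\rho^{o(1)}$ additional loops suffice when longer chains are allowed. □

## III. HURWITZ POLYNOMIALS FROM LAYERED GRAPHS

### A. Preparation

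A *graph* will consist of vertex sets $V_0,\dots,V_L$ and $L$ layers of edges. Edges of layer $j$ lead from $V_{j-1}$ to $V_j$, and parallel edges are allowed. Each edge $e$ has a nonnegative integer *degree* $d_e$ and a real *cost* $c_e$.

A *path* runs from $V_0$ to $V_L$. Its degree $d$ and cost $c$ are the sums over its edges. The *height* of a graph is the sum, over its layers, of the largest degree in each layer.

Fix an integer $J\ge256$ and put
$$h=2^{\lceil J^{3/2}\rceil},\qquad g=Jh,\qquad b=36g,\qquad E=b^{13\sqrt J}.$$
For $1\le k\le J$, let $S_k$ be the set of integers in $[0,b^k)$ whose base-$b$ digits belong to $\{0,2,\dots,2h-2\}$. Define $S_k'$ in the same way with the digits $2hj$ and $2hj+1$, $0\le j<18J$. Adding digit by digit, and using $(36J)^J\le h$, we obtain
$$S_k+S'_k=\{0,\dots,b^k-1\},\qquad |S_k'|\le b,\qquad \max S_k\le b^k/4. \tag{4}$$

Our aim is a small graph in which the cheapest path of degree $d$ costs exactly $d^2$.

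### B. A counting graph

*Lemma 1:* Let $1\le k\le J$ and $|\mu|,|\nu|\le\frac12$. There is a graph $\mathcal C_k(\mu,\nu)$ with $2\cdot3^{k-1}-1$ layers, at most $b^2$ edges per layer, and height at most $\max S_k$. Its initial and final vertices are both indexed by $I_k=\{0,\dots,(J-k)h\}$. For a path from $i$ to $i'$, put
$$\Delta=c-(d+\mu i+\nu i')^2.$$
Then $\Delta\ge0$ always, and $\Delta\ge\frac14$ if $i\ne i'$. For all $i\in I_k$ and $d\in S_k$, some path from $i$ to $i$ has degree $d$ and $\Delta=0$.

*Proof:* For $k=1$, join $i$ to $i$ by one edge of degree $d$ and cost $(d+\mu i+\nu i)^2$ for every $d\in S_1$.

To pass from $k$ to $k+1$, place
$$\mathcal C_k(3\mu/b,-3/b),\qquad \mathcal C_k(3/b,3/b),\qquad \mathcal C_k(-3/b,3\nu/b)$$
in this order. Multiply their degrees by the integer $b/3$ and their costs by $b^2/3$. Put $\bar\mu=1-\mu$ and $\bar\nu=1-\nu$, and insert two linking layers.

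- Join the final vertex $i_1$ of the first graph to the initial vertex $i_2$ of the second whenever $0\le i_2-i_1<h$. This edge has degree $i_2-i_1$ and cost $-(\bar\mu i_1+2i_2)^2-\bar\mu(\bar\mu-\bar\nu)i_1^2$.
- Join the final vertex $i_3$ of the second graph to the initial vertex $i_4$ of the third whenever $0\le i_3-i_4<h$. This edge has degree $i_3-i_4$ and cost $-(\bar\nu i_4+2i_3)^2-\bar\nu(\bar\nu-\bar\mu)i_4^2$.

At the two outer ends, keep only the vertices in $I_{k+1}$. The counts of layers and edges follow, and the height is at most $b\max S_k+2(h-1)=\max S_{k+1}$. All indices are at most $g$, so each linking edge costs at least $-14g^2$.

Consider a path from $i$ to $i'$. Let its three parts have degrees $d_j$ and values $\Delta_j$ before scaling, and let $c_*$ be the total cost of its linking edges. Put
$$w_1=\tfrac b3d_1+\mu i-i_1,\qquad w_2=\tfrac b3d_2+i_2+i_3,\qquad w_3=\tfrac b3d_3-i_4+\nu i'.$$
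Then $w_1+w_2+w_3=d+\mu i+\nu i'$, and part $j$ has scaled cost $3w_j^2+b^2\Delta_j/3$. Hence
$$\Delta=\frac{b^2}3\sum_j\Delta_j+\sum_{j<j'}(w_j-w_{j'})^2+c_* . \tag{5}$$

If one part has different initial and final indices, (5) gives $\Delta\ge108g^2-28g^2>\frac14$.

If two of the integers $d_j$ differ, the corresponding $w_j$ differ by at least $12g-4g$. Then $\Delta\ge64g^2-28g^2>\frac14$.

In the remaining case, $i_1=i$, $i_2=i_3$, $i_4=i'$ and $d_1=d_2=d_3$. Thus
$$w_2-w_1=\bar\mu i+2i_2,\qquad w_2-w_3=\bar\nu i'+2i_3,\qquad w_3-w_1=\bar\mu i-\bar\nu i',$$
and (5) becomes
$$\Delta=\frac{b^2}3\sum_j\Delta_j+\bar\mu\bar\nu\,(i-i')^2 .$$
Since $\bar\mu\bar\nu\ge\frac14$, both inequalities follow.

Finally, write $d\in S_{k+1}$ as $bd_1+2j$, with $d_1\in S_k$ and $0\le j<h$. For $i\in I_{k+1}$ we have $i+j\in I_k$. Choose parts of degree $d_1$ with $\Delta_1=\Delta_2=\Delta_3=0$ at the indices $i$, $i+j$, $i$. The resulting path has degree $d$ and $\Delta=0$. ∎

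Let $\mathcal C_k$ be $\mathcal C_k(0,0)$ with only the vertex $0$ kept at each end. Its paths satisfy $c\ge d^2$, and equality is attained at every $d\in S_k$.

### C. Concentrating the degree in one layer

The next lemma supplies the missing degrees. Its property (iv) is what will make the recursion in section IV terminate.

*Lemma 2:* For $1\le k\le J$ there is a graph $\mathcal G_k$ such that:

(i) all paths satisfy $c\ge d^2$, and equality is attained at every $d\in\{0,\dots,b^k-1\}$;

(ii) the height is at most $b^k-1$;

(iii) there are at most $4^k$ layers, each with at most $E$ edges;

(iv) in every layer except the first, the sum of all edge degrees is at most $b^{k-1}$.

*Proof:* We first split the $k$ digits into blocks of decreasing size. Let $l\ge0$ be maximal with $(l+1)(2l+1)\le k$. Put $k_t=1+4(l-t)$ for $1\le t\le l$, and $k_0=k-\sum_{t\ge1}k_t$. Then $2l^2\le k$ and $4l+1\le k_0\le8l+5$. Consequently
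$$k_{t-1}\ge k_t+4,\qquad k_0\le6\sqrt k+5. \tag{6}$$

Let $\pi_t=b^{k_{t+1}+\dots+k_l}$ and $X_t=\pi_tS_{k_t}$. For $x_t\in X_t$, write $y_t=x_0+\dots+x_t$ and $y=y_l$. Then $y_t$ ranges over $\pi_tS_{k_0+\dots+k_t}$. Define
$$\eta_t=\frac{\pi_{t-1}}{\pi_{t-2}}\quad(2\le t\le l),\qquad \gamma_t=1-\sum_{j\ge t+2}\eta_j\quad(0\le t\le l).$$
The $\eta_t$ are distinct negative powers of $b$, so $\sum\eta_t\le\frac12$. Each $\gamma_tx_t$ is a nonnegative integer, because $\pi_{j-2}$ divides $\pi_t$ for $j\ge t+2$. Summation by parts gives
$$\phi_l=\sum_{t=0}^l\gamma_t(\phi_t-\phi_{t-1})+\sum_{t=2}^l\eta_t\phi_{t-2} \tag{7}$$
for any sequence with $\phi_{-1}=0$.

We now build a preliminary graph. Its first layer joins one initial vertex to every $x_0\in X_0$, with degree $\gamma_0x_0$ and cost $\gamma_0x_0^2$. For $t=1,\dots,l$, append successively:

(a) a layer joining every $x_{t-1}$ to every $x_t$, with degree $0$ and cost $2\gamma_tx_{t-1}x_t$;

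(b) a layer joining each $x_t$ to $x_t$, with degree $\gamma_tx_t$ and cost $\gamma_tx_t^2$;

(c) if $t\ge2$, a separate copy of $\mathcal C_{k_0+\dots+k_{t-2}}$ from each $x_t$ to $x_t$. In this copy, an edge with data $(d_e,c_e)$ receives degree $\pi_{t-1}d_e$ and cost $\eta_t\pi_{t-2}^2c_e+2\gamma_tx_t\pi_{t-2}d_e$.

A path selects $x_0,\dots,x_l$ and, for each $t\ge2$, a path of the counting graph. Let the latter have original degree $d_t$ and original cost $d_t^2+\Delta_t$, where $\Delta_t\ge0$. Put
$$e_t=\pi_{t-2}d_t-y_{t-2},\qquad \theta_t=\gamma_tx_t/\eta_t-(y-y_{t-2}).$$
Applying (7) to $\phi_t=y_t$ and to $\phi_t=y_t^2$ yields
$$d=y+\sum_{t\ge2}\eta_te_t,$$
$$c=y^2+\sum_{t\ge2}\Big[\eta_t\big(2y_{t-2}e_t+e_t^2+\pi_{t-2}^2\Delta_t\big)+2\gamma_tx_te_t\Big].$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}c-d^2&=\sum_{t\ge2}\eta_t\big(e_t^2+2\theta_te_t+\pi_{t-2}^2\Delta_t\big)-\Big(\sum_{t\ge2}\eta_te_t\Big)^2\\ &\ge\sum_{t\ge2}\eta_t\big(\tfrac12e_t^2+2\theta_te_t\big).\end{aligned} \tag{8}$$
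By (4), both $\gamma_tx_t/\eta_t$ and $y-y_{t-2}$ lie in $[0,\pi_{t-2}/4]$. Thus $|\theta_t|\le\pi_{t-2}/4$. Since $e_t$ is an integer multiple of $\pi_{t-2}$, every term in the last sum of (8) is nonnegative. For each $y\in S_k$ we can arrange $e_t=\Delta_t=0$ for all $t$, which gives $d=y$ and $c=y^2$.

Taking every $x_t$ maximal in (7) shows that the height is at most $\max S_k$. There is one layer if $l=0$, and there are at most $l\,3^k\le4^k$ otherwise. Each layer has at most $b^{2k_0}$ edges. By (6), the degrees in a layer (b) add up to at most
$$b^{k_t}\pi_{t-1}\le b^{k_1}\pi_0\le b^{k-4}.$$
A layer in (c) has at most $b^{k_t+2}$ edges, each of degree at most $b^{k-k_{t-1}}$. Its degrees therefore add up to at most $b^{k-2}$.

Finally, take one copy of the preliminary graph for each $\sigma\in S_k'$. In that copy, first add $2\sigma d_e$ to every edge cost. Then add $\sigma$ to the degree and $\sigma^2$ to the cost of every edge in the first layer. This changes the data $(d,c)$ of a path to $(d+\sigma,\,c+2\sigma d+\sigma^2)$ and preserves $c-d^2$.

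Let $\mathcal G_k$ be the disjoint union of these copies. Properties (i)–(iv) follow from (4) and $2k_0+1\le13\sqrt J$. ∎

### D. The polynomial and its perturbations

Put $\Lambda=b^k$. For $q>0$, define
$$R(s)=q^{-\Lambda^2}\sum_{\text{paths of }\mathcal G_k}q^{c}s^{d}.$$
Let $D^{(j)}(s)$ be the diagonal matrix of the monomials $s^{d_e}$ in layer $j$. Summing layer by layer gives
$$R(s)=F_LD^{(L)}(s)F_{L-1}\cdots F_1D^{(1)}(s)\mathbf 1. \tag{9}$$
Here $\mathbf 1$ is a column of ones, and the constant matrices $F_j$ contain the incidences and the powers of $q$.

*Lemma 3:* If $q$ is small enough, then $s^\Lambda+R(s)$ is Hurwitz. Fix such a $q$. Let $U_1,\dots,U_L$ be stable proper matrices with $U_j(0)=I$, and obtain $R_\tau$ from (9) by replacing each $D^{(j)}(s)$ with $D^{(j)}(s)U_j(s/\tau)$. For large $\tau$, the function $s^\Lambda+R_\tau(s)$ has no zeros in $\operatorname{Re}s\ge0$.

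*Proof:* We use the classical sign alternation argument, as in [13]. For $j=0,\dots,\Lambda$, the value of $q^{j^2+\Lambda^2}(s^\Lambda+R(s))$ at $s=-q^{-2j}$ is
$$(-1)^\Lambda q^{(\Lambda-j)^2}+\sum_{\text{paths}}(-1)^dq^{(d-j)^2+c-d^2}.$$
By Lemma 2 (i) and (ii), this tends to $(-1)^j$ times a positive integer as $q\to0$. For small $q$, the polynomial therefore has $\Lambda$ negative roots, and these are all its roots.

The $U_j$ are bounded in the closed right half-plane. By (ii), there is a constant $\kappa$, independent of $\tau$, such that $|R_\tau(s)|\le\kappa|s|^{\Lambda-1}$ for $\operatorname{Re}s\ge0$ and $|s|\ge1$. Any zeros of $s^\Lambda+R_\tau$ in that half-plane thus lie in a fixed compact half-disk. There $R_\tau\to R$ uniformly, and $s^\Lambda+R$ does not vanish. ∎

## IV. REALIZATION BY STATIC FEEDBACK

### A. Networks

A *network* consists of finitely many chains $s^{r_i}y_i=u_i$, together with external inputs and outputs. Each $u_i$ and each external output must be a constant linear combination of the $y_j$ and the external inputs. In particular, states inside a chain are inaccessible.

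With zero external input we have $u=Ky$, and the characteristic polynomial is $\det(D_r(s)-K)$. We call the network *stable* if this polynomial is Hurwitz. The chain lengths of a stable network thus form an admissible vector. Series and parallel connections of stable networks are stable networks.

Let $\ell=(\ell_1,\dots,\ell_p)$ be a list of nonnegative integers. A *differentiator* for $\ell$ is a stable network with transfer matrix $D_\ell(s)U(s)$, where $U$ is stable and proper and $U(0)=I$.

As with high-gain observers [14], a change of time scale makes a differentiator more accurate. Multiplying the expression for each $u_i$ by $\tau^{r_i}$ replaces $s$ by $s/\tau$. After multiplying the outputs by $D_\ell(\tau)$, we obtain a stable network with the same chains and with transfer matrix
$$D_\ell(s)U(s/\tau). \tag{10}$$

### B. Recursive construction of differentiators

*Lemma 4:* Let $0\le k\le J$ and $M_k=8^{kJ}E$. Every list $\ell$ with $p$ entries and $|\ell|\le b^k$ has a differentiator with at most $p+M_k$ chains.

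*Proof:* Zero entries are realized by direct connections. For $k=0$ there is at most one other entry. It equals $1$ and is realized by $s/(s+1)$, using one chain.

Let $k\ge1$ and $\Lambda=b^k$. We may append an entry to the list and afterwards discard its input and output. At the price of increasing $p$ by one, we may therefore assume that all $\ell_j$ are positive and $|\ell|=\Lambda$. Put $\lambda_0=0$ and $\lambda_j=\ell_1+\dots+\lambda_j$.

Take a string of integrators with states $\xi_0,\dots,\xi_{\Lambda-1}$, control input $\xi_\Lambda$ and external inputs $v_1,\dots,v_p$:
$$\dot\xi_i=\begin{cases}w_j:=\xi_{\lambda_j}+v_j&\text{if }i+1=\lambda_j,\\ \xi_{i+1}&\text{otherwise.}\end{cases} \tag{11}$$
Mark the indices $\lambda_0,\dots,\lambda_{p-1}$ and the degrees $d_e$ of the edges in the first layer of $\mathcal G_k$. All these indices are less than $\Lambda$. Cutting at the marked indices represents (11) as a network with at most $p+E$ chains. Every marked state is the output of a chain, and every $v_j$ enters at the input of a chain.

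By Lemma 2 (iii), (iv) and induction, the degrees of each layer $j\ge2$ have a differentiator with at most $E+M_{k-1}$ chains. Rescale these as in (10), and close the loop by
$$\xi_\Lambda=-F_LD^{(L)}(s)U_L(s/\tau)\cdots F_2D^{(2)}(s)U_2(s/\tau)F_1\,(\xi_{d_e})_e .$$
This controller is a stable network. Let $\chi$ be its characteristic polynomial.

The transfer function of (11) from $\xi_\Lambda$ to $(\xi_{d_e})_e$ is $s^{-\Lambda}D^{(1)}(s)\mathbf 1$. Hence the closed loop has characteristic polynomial $\chi(s)(s^\Lambda+R_\tau(s))$, where $U_1=I$. By Lemma 3 it is stable for large $\tau$. Fix such a $\tau$.

Let $Y$ be the closed-loop transfer matrix from $v$ to $(\xi_{\lambda_0},\dots,\xi_{\lambda_{p-1}})$. By (11), the transfer matrix from $v$ to $w$ is $D_\ell(s)Y(s)$.

We claim that $Y(0)$ is invertible. Suppose $Y(0)v=0$, and consider the equilibrium under the constant input $v$. Equation (11) forces $w=0$, and it forces $\xi_i=0$ for all $i<\Lambda$ outside $\{\lambda_0,\dots,\lambda_{p-1}\}$. The remaining states of the string vanish by assumption. The stable controller then has zero input, so $\xi_\Lambda=0$. Thus $v_j=w_j-\xi_{\lambda_j}=0$ for all $j$.

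Multiplying the external input by $Y(0)^{-1}$ now gives a differentiator with $U=Y\,Y(0)^{-1}$. Allowing for the appended entry, the number of chains exceeds the original $p$ by at most
$$1+E+(4^J-1)(E+M_{k-1})\le2\cdot4^JM_{k-1}\le M_k .$$
This completes the induction. ∎

### C. The main result

*Theorem 1:* There is an absolute constant $c_0$ such that every integer $\rho\ge2$ is an entry of an admissible vector with at most $\exp(c_0(\log\rho)^{4/5})$ entries. Consequently, for some $c>0$ and all large $m$,
$$N(m)\ge\exp\big(c(\log m)^{5/4}\big).$$

*Proof:* Let $k\ge128$ be the least integer with $2^{k^{5/2}}\ge\rho$, and take $J=3k$. Then $\Lambda=b^k>\rho$ and $13\sqrt J\le2k$.

In every layer of $\mathcal G_k$, including the first, the degrees add up to at most $Eb^k\le b^J$. By Lemma 4, each layer has a differentiator with at most $E+M_J$ chains. Connecting these in series according to (9) and (10) gives a stable network with transfer function $R_\tau$.

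Connect two further chains, of lengths $\rho$ and $\Lambda-\rho$, in series, and apply the feedback $-R_\tau$. By Lemma 3, the resulting network is stable for large $\tau$. It contains the uncut chain of length $\rho$.

Since $\log b=O(J^{3/2})$, we have $\log E=O(J^2)$. The number of chains is therefore at most
$$2+4^J(E+M_J)=\exp(O(J^2)).$$
As $J=O((\log\rho)^{2/5})$, the first assertion follows.

For the second, take $\rho=\lfloor\exp((c_0^{-1}\log m)^{5/4})\rfloor$ and append entries equal to $1$ until the vector has $m$ entries. ∎

*Corollary 1:* Let $G$ be a minimum-phase $p\times p$ plant with relative degree $r$, where $r_i\le\rho$ and $\rho\ge2$. There is a vector $r'$, depending only on $r$ and having at most $p\exp(c_0(\log\rho)^{4/5})$ entries, such that the plant $\operatorname{diag}(G,D_{r'}^{-1})$ has $v_0=0$. If $G$ has no zeros, static output feedback can make the spectral abscissa of this augmented plant arbitrarily negative.

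*Proof:* Extend each $r_i\ge2$ to an admissible vector by Theorem 1, and collect the added entries in $r'$. Then $(r,r')$ is admissible. The augmented plant has this relative degree and the same zeros as $G$, so Proposition 1 applies. ∎

### D. Practical aspects

Theorem 1 is an asymptotic existence result. Its constants are very large, and its gains involve many widely separated scales, so we do not propose it as a design procedure. The saving in Corollary 1 concerns the number of loops and tunable gains. The appended chains still contain many states.

The theorem does rule out a tempting argument. One cannot conclude that the value of (2) is positive, or that the spectral abscissa is bounded below, merely because the total relative degree exceeds some fixed polynomial in the number of gains.

## V. AN OBSTRUCTION BEYOND SUBSET SUMS

We finally show that the necessary condition (3) is not sufficient. The factorization used below is a familiar constraint on principal minors; see [15].

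*Proposition 2:* For all large $m$, the vector $(1,2,\dots,2^{m-1})$ is not admissible, and $N(m)<2^m-1$.

*Proof:* If an admissible $r$ has $|r|=2^m-1$, then by (3) its subset sums take each value $0,\dots,2^m-1$ exactly once. Induction on its sorted entries shows that they are $1,2,\dots,2^{m-1}$. It therefore suffices to prove the first assertion.

Suppose that $\det(D_r(s)-K)=\sum_i a_is^i$ is Hurwitz for this vector and infinitely many $m$. Limits below are taken along these $m$. Put $i_0=2^{m-5}$ and $\beta_j=a_{2i_0j}>0$ for $0\le j\le15$.

The even part $\sum_ia_{2i}x^i$ of a Hurwitz polynomial has only real roots [16, Ch. XV]. By Newton's inequalities [17, Sect. 2.22], the sequence $i!\,a_{2i}$ is then log-concave. For $1\le j\le14$, it follows that
$$\frac{\beta_j^2}{\beta_{j-1}\beta_{j+1}}\ge\frac{((j-1)i_0)!\,((j+1)i_0)!}{((ji_0)!)^2}\ge(1+1/j)^{i_0}\longrightarrow\infty .$$
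Write $[i,j,\dots]=\beta_i\beta_j\cdots$. Then $[i,j]=o([i+1,j-1])$ whenever $j\ge i+2$. Repeating this exchange shows that one product is $o$ of another whenever its index list strictly majorizes the other's.

In $\det(\operatorname{diag}(z_1,\dots,z_m)-K)$, set the first $m-4$ variables to zero, and call the others $\zeta_1,\dots,\zeta_4$. Write the result as
$$f_0+\zeta_1f_1+\zeta_2f_2+\zeta_1\zeta_2f_3 .$$
Number the monomials $1,\zeta_3,\zeta_4,\zeta_3\zeta_4$ by $\mu=0,1,2,3$. Since the subset sums of $r$ are distinct, the coefficient of monomial $\mu$ in $f_i$ is $\beta_{4\mu+i}$.

The Desnanot–Jacobi identity gives $f_1f_2-f_0f_3=\varphi\psi$, where $\varphi$ and $\psi$ are two off-diagonal minors. Each is affine in $\zeta_3$ and in $\zeta_4$ separately. Denote their coefficients by $\varphi_\mu,\psi_\mu$, and put $Q_{\mu\nu}=\varphi_\mu\psi_\nu+\varphi_\nu\psi_\mu$. The matrix $Q$ has rank at most two. Comparing coefficients gives
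$$Q_{\mu\mu}\sim2[4\mu+1,4\mu+2],\qquad Q_{12}+Q_{03}\sim-[7,8],$$
$$Q_{01}\sim-[3,4],\qquad Q_{02}\sim-[3,8],\qquad Q_{13}\sim-[7,12].$$

The numbers $\varphi_0\psi_1$ and $\varphi_1\psi_0$ have sum $Q_{01}$ and product asymptotic to $[1,2,5,6]=o([3,4]^2)$. Both are therefore $O([3,4])$. In the same way, $\varphi_1\psi_3$ and $\varphi_3\psi_1$ are $O([7,12])$. Hence
$$Q_{03}=\frac{(\varphi_0\psi_1)(\varphi_1\psi_3)+(\varphi_3\psi_1)(\varphi_1\psi_0)}{\varphi_1\psi_1}=O\Big(\frac{[3,4,7,12]}{[5,6]}\Big)=o([7,8]),$$
and so $Q_{12}\sim-[7,8]$.

Now expand the leading $3\times3$ minor of $Q$. Its term $-Q_{11}Q_{02}^2$ is asymptotic to $-2[3,3,5,6,8,8]$. The other terms have the orders
$$[1,2,5,6,9,10],\quad[3,3,4,7,8,8],\quad[1,2,7,7,8,8],\quad[3,3,4,4,9,10].$$
Each of these lists strictly majorizes $(3,3,5,6,8,8)$. The minor is therefore nonzero for large $m$, contradicting $\operatorname{rank}Q\le2$. ∎

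## VI. CONCLUSION

For square minimum-phase plants with a given vector relative degree, a zero infimum in the $H_\infty$ stabilization program is guaranteed exactly when the corresponding integrator chains are statically stabilizable. The total length of such chains can exceed every polynomial in the number of loops, and so can the length of a single one of them. The subset-sum condition is necessary but not sufficient.

The gap in (1) is wide. We have not characterized the admissible vectors, and we do not know whether $N(m)$ is subexponential. It would also be interesting to find the least $m$ with $N(m)>m^2$.
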